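# RANDOM-DESIGN REGRESSION WITH ARBITRARILY DEPENDENT ERRORS: AN ASYMPTOTIC REDUCTION TO INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

Consider regression on i.i.d. covariates. The errors are independent of the covariates and have a bounded empirical moment of some order above one, but they may have any trend and any dependence. Given a separate pilot estimate that is consistent up to a constant at a known rate, however slow, we transform the data into a sample that is asymptotically i.i.d. in total variation. The sample size, the design distribution and the regression function are unchanged. The new error law is a slightly smoothed version of the empirical law of the errors. Rates, limit laws and coverage probabilities therefore carry over from independent data whenever they hold uniformly over such error laws. The transformation rewrites little more than $\sqrt n$ responses, adds vanishing noise and shuffles. Lower bounds show that the rewriting, the noise and some knowledge of the regression function are each needed in general.

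**Keywords:** Long-range dependence; non-parametric regression; permutation mixture; time trend; total variation.
**JEL.** C14; C22.

## 1. INTRODUCTION

Most regression theory is written for independent observations, and strong dependence in the errors can invalidate it. Under long-range dependence (LRD), even the convergence rate of a kernel estimator depends on the balance between bandwidth and memory (Csörgő and Mielniczuk, 1999; Mielniczuk and Wu, 2004). The usual coupling with independent blocks (Yu, 1994) requires mixing conditions that LRD processes often fail.

With i.i.d. covariates, much of the damage is known to be avoidable. Efromovich (1999) and Kulik and Raimondo (2009) studied this for series and wavelet estimators. For Gaussian errors and squared loss, Yang (2001) showed that the minimax rate is governed by the independent-data rate and the rate for estimating the mean of the function. Caron Parte et al. (2026) treat penalized estimation under short and long memory. Each of these results concerns a particular procedure or loss. Comparisons of whole experiments exist for specific dependence structures, such as autoregression (Grama and Neumann, 2006) and fractional noise with fixed design (Schmidt-Hieber, 2014).

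Our starting point is the model of Zhao et al. (2014),

$$Y_i=\mu(X_i)+e_i,\qquad e_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which the $X_i$ are i.i.d. and independent of the errors, $g$ is a trend, and $\mu$ is identified up to a constant. They showed that a kernel smoother of the differenced responses has the variance order of the independent case. This suggests a broader question. Can the data themselves be transformed into an i.i.d. sample with the same $\mu$, so that no procedure needs a separate theory for dependent errors?

We show that they can, with an error in total variation that tends to zero (Theorem 2). The errors may be any sequence with a bounded empirical $p$th moment for some $p>1$; neither stationarity nor decay of correlations is assumed. We also need a pilot estimate of $\mu$, independent of the covariates, that is consistent up to a constant at some known rate. The transformation copies a few residuals onto many other covariate values, adds a small noise and shuffles. The output errors follow the empirical law of the original errors, slightly smoothed. Hence the guarantees that transfer are those for bounded losses that hold uniformly in the error law (Corollaries 1 and 2). Theorem 1 gives the lower bounds, and Theorem 3 covers vector responses and errors that vary with the covariate.

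The closest work concerns exchangeable sequences. By Diaconis and Freedman (1980), $o(\sqrt n)$ terms of a shuffled sequence are nearly i.i.d. Han and Niles-Weed (2024, Theorems 1.2 and 1.5) proved that, after suitable noise is added, $o(n)$ terms are nearly i.i.d. and the full sequence is contiguous to an i.i.d. one. Contiguity preserves events whose probability tends to one, but not limit laws or coverage probabilities. For the full shuffled sequence the total variation distance does not vanish in general, and our copying step removes this discrepancy.

Three earlier ideas enter the proof. Lemma 1 uses the 'blanket' decomposition of Balle et al. (2019). Hiding synthetic observations among genuine ones is the idea of sample amplification (Axelrod et al., 2020). Expanding products of measures in a normed algebra follows Le Cam (1960) and Roos (2010).

Throughout, $d_{\rm TV}$ is the total variation distance, $*$ denotes convolution and $Z$ is standard normal. The law of $X_i$ is $P_X$, and $F_n$ is the empirical law of $e_1,\dots,e_n$. We write $Q_{\mu,G}$ for the law of $(X,\mu(X)+\xi)$, where $X\sim P_X$ and $\xi\sim G$ are independent. We condition on the errors and treat them as fixed numbers, except where a stochastic model for them is named.

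## 2. SHUFFLING UNDER DEPENDENCE

The natural first attempt is to add i.i.d. noise $W_i\sim\nu$ to the responses and discard the time order. Each shuffled pair then has law $Q_{\mu,G}$ with $G=F_n*\nu$. The pairs are not independent, because the errors are drawn without replacement. For a bounded function $\psi$, let $v_\psi$ be the empirical variance of the $n$ numbers $E\psi(e_i+W_i)$. Then

$$\operatorname{var}\sum_{i=1}^n\psi(e_i+W_i)=n\operatorname{var}_G(\psi)-nv_\psi . \tag{2}$$

The deficit $nv_\psi$ typically has the same order as the variance itself.

The standard bootstraps do not repair this. Resampling pairs produces tied covariates, and resampling residuals replaces $\mu$ by its estimate. Theorem 1 gives three constraints on a successful method. Let $\mathcal I_n$ be the set of all mixtures of laws of $n$ i.i.d. pairs.

**Theorem 1.** Let $Y_i=\mu(X_i)+e_i$ with i.i.d. covariates, and let $n\to\infty$ through even values.

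(i) Let $e_i=(-1)^i$. Let the $W_i$ be i.i.d. and independent of the data, with a law tending weakly to the point mass at zero. Fix $K\ge0$. Any sample obtained from the pairs $(X_i,Y_i+W_i)$ by changing at most $K\sqrt n$ of them and reordering is at total variation distance at least $P(|Z|>2K)-o(1)$ from $\mathcal I_n$.

(ii) Let $e_i=i/n$. Any sample of size $n$ that contains at least $0.7n$ of the original pairs is at distance $1-o(1)$ from $\mathcal I_n$.

(iii) Let $P_X$ be uniform on $[0,1]$, and let $\alpha n\le n'\le n$ for a fixed $\alpha>0$. Consider randomized rules that use only the data, select $n'$ observations, give them new responses and reorder them. No sequence of such rules has the following property for any $\eta_n\to0$: for every step function $\mu$ and every $e\in\{-1,1\}^n$ with zero sum, the output is within $\eta_n$ of a mixture of laws $Q_{\mu,G}^{\otimes n'}$, with each $G$ within Prokhorov distance $\eta_n$ of $F_n$.

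By (ii), a positive fraction of the observations must be perturbed. By (i), small independent perturbations must be accompanied by more than $O(\sqrt n)$ further changes. Both statements hold even if $\mu$ is known. By (iii), a rule that keeps the covariates and knows nothing about $\mu$ cannot convert any fixed fraction of the data.

## 3. REDUCTION TO INDEPENDENCE VIA COPIED RESIDUALS

Suppose that $b$ observations share one randomly chosen error. They contribute $b\operatorname{var}_G(\psi)+b(b-1)v_\psi$ to the variance in (2). Thus $J$ such groups cancel the deficit, for every $\psi$ at once, when $Jb(b-1)\approx n$. They occupy only $Jb\approx\sqrt{nJ}$ observations. We shall prove that this correction of variances gives convergence in total variation. Because so few observations are involved, residuals from a crude fit can stand in for the unknown errors.

Choose a density $w$ and a weight function $V$ in one of two ways:

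$$\begin{aligned}
&\text{(a)}\quad w(z)\propto(1+|z|^2)^{-q/2}, && V(z)=(1+|z|)^{q/2}, && q>1;\\
&\text{(b)}\quad w(z)\propto \exp\{-|z|^2/(2\kappa^2)\}, && V(z)=\exp(2|z|^2/\kappa^2), && \kappa>0.
\end{aligned}\tag{3}$$

For $0<\delta\le1$ and $\zeta\sim w$, let $\nu_\delta$ be the mixture of the laws of $\delta\zeta$ and $\zeta$ with weights $1-\delta^2$ and $\delta^2$. It tends to the point mass at zero as $\delta\to0$.

Let $\hat\mu$ be a pilot estimate and $J$ an integer with $1\le J\le\sqrt n$. Put

$$b=\lceil\sqrt{n/J}\,\rceil,\qquad m=Jb+2,\qquad N=n-m .$$

The transformation has three steps.

1. Divide the last $m$ indices into $J$ groups of size $b$ and two groups of size one. Independently for each group, draw a donor $I$ uniformly from $\{1,\dots,N\}$. For each $i$ in the group, replace $Y_i$ by
$$Y_I+\hat\mu(X_i)-\hat\mu(X_I). \tag{4}$$
2. Add independent noise with law $\nu_\delta$ to all $n$ responses.
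3. Put the $n$ pairs in uniformly random order.

As in differencing, the unidentifiable constant cancels in (4). With $X,X'$ independent draws from $P_X$, we measure the accuracy of the pilot by

$$r(\hat\mu)=\big[E\{\min(1,D^2)V(D)^2\}\big]^{1/2},\qquad D=(\hat\mu-\mu)(X')-(\hat\mu-\mu)(X). \tag{5}$$

Under (a), $r(\hat\mu)\to0$ whenever $\hat\mu\to\mu$ in $L^q(P_X)$ up to a constant. If $D$ is uniformly bounded, convergence in $P_X$-probability suffices under either choice.

The only condition on the errors is that, for some $\theta\in(0,1]$, $A<\infty$ and $c\in\mathbb R$,

$$\frac1n\sum_{i=1}^nV(e_i-c)^{2+\theta}\le A. \tag{6}$$

Under (a), this bounds the empirical moment of order $p=q(1+\theta/2)$. Every $p>1$ can be obtained in this way.

**Theorem 2.** Assume conditions A1–A3 in the Appendix: the covariates are i.i.d., the errors and the pilot are fixed, and (3) and (6) hold. Let $\mathbb P_n$ be the law of the transformed sample. Let $G=F_N*\nu_\delta$, where $F_N$ is the empirical law of $e_1,\dots,e_N$. Then, for $n\ge1000$,

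$$d_{\rm TV}\big(\mathbb P_n,\;Q_{\mu,G}^{\otimes n}\big)\le C\,\delta^{-9/2}\big\{J^{-\theta/2}+J^{1/2}\,r(\hat\mu)\big\}, \tag{7}$$

where $C$ depends only on $w$, $\theta$ and $A$.

The bound does not involve the dependence among the errors. It involves $\mu$ and the covariate space only through $r(\hat\mu)$. If $r(\hat\mu)\le r_n\to0$, take any $J\to\infty$ with $J\le\min(1/r_n,\sqrt n)$, and take $\delta=J^{-\theta/10}$. The right side of (7) is then $O(J^{-\theta/20})$. Since $J$ may grow arbitrarily slowly, any budget of rewritten responses of larger order than $\sqrt n$ suffices. This matches Theorem 1(i). We have not tried to optimize the exponents in (7).

**Remark 1.** The trend and the memory survive only through the single law $G$. Consider the slow term $\Sigma_2$ in Theorem 1 of Zhao et al. (2014). It equals $\operatorname{var}(n^{-1}\sum_i\varepsilon_i)-\operatorname{var}(\varepsilon_0)/n$, so it describes the fluctuation of the location of the realized error law. Given that law, the transformed sample has asymptotically no dependence left.

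The pilot can itself come from the theory for independent data, because a random subsample of size $o(\sqrt n)$ is already nearly i.i.d.

**Corollary 1.** Let $\mathcal M_n$ be a class of pairs $(\mu,P_X)$ over which $\mu$ can be estimated uniformly consistently, up to a constant, from $k_n=o(\sqrt n)$ i.i.d. observations (condition A4). Put $n'=n-k_n$. There are $\eta_n\to0$, $\delta_n\to0$ and randomized maps $R_n$ of the data alone with the following property.

Let the covariates be i.i.d., let $(\mu,P_X)\in\mathcal M_n$, and let the errors satisfy (6). Let $\mathcal G_n$ be the set of laws $F'*\nu_{\delta_n}$, where $F'$ is the empirical law of at least $(1-\eta_n)n$ of the errors. Then the output of $R_n$ is within $\eta_n$ in total variation of a mixture of the laws $Q_{\mu,G}^{\otimes n'}$, $G\in\mathcal G_n$. In particular, for every decision rule $d$ and every loss $L$ with values in $[0,1]$,

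$$E\,L(\mu,d\circ R_n)\le\sup_{G\in\mathcal G_n}\int L(\mu,d)\,\mathrm dQ_{\mu,G}^{\otimes n'}+\eta_n . \tag{8}$$

Taking $L$ to be an indicator in (8) covers rates of convergence in probability in any norm, the level and power of tests, the coverage of confidence sets and the correctness of model selection. In this sense independent errors are asymptotically least favourable, for all bounded decision problems about $\mu$ simultaneously.

**Remark 2.** Under (a), the added noise has finite moments only of order below $q-1$. To use a result that requires finite variance, one needs $q>3$ and hence $p>3$. Every $G\in\mathcal G_n$ then has variance within $o(1)$ of that of $F_n$. Under (b), the laws in $\mathcal G_n$ are uniformly sub-Gaussian about their means.

**Corollary 2.** In (1), let $g$ be continuous on $[0,1]$. Let $\{\varepsilon_i\}$ be strictly stationary and ergodic, with $E|\varepsilon_0|^p<\infty$ for $p=q(1+\theta/2)$. Use the maps of Corollary 1 with choice (a) and $A>E(1+\|g\|_\infty+|\varepsilon_0|)^p$, and suppose that $(\mu,P_X)\in\mathcal M_n$ for all $n$. Let $G_\infty$ be the law of $g(U)+\varepsilon_0$, with $U$ uniform on $[0,1]$ and independent of $\varepsilon_0$. Fix $0<s<q-1$.

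Suppose that statistics $T_n$, which may involve $\mu$, converge in law to $T$ under $Q_{\mu,G_n}^{\otimes n}$ whenever $G_n\to G_\infty$ weakly and in $s$th absolute moment. Then $T_{n'}$, computed from the output of $R_n$, converges in law to $T$.

The hypothesis on $T_n$ is the kind of stability used to justify the residual bootstrap. The location of $G_n$ may converge slowly, so the natural applications are to statistics unaffected by a common shift of the responses, such as estimates of a treatment effect $\mu(x)-\mu(0)$.

**Example 1** (Long memory and near unit roots)**.** Linear processes with square-summable coefficients, stationary FARIMA processes and fractional Gaussian noise are ergodic. Subject to the moment condition, Corollary 2 applies to them however slowly their correlations decay. For the near unit-root array $\varepsilon_i=\lambda_n\varepsilon_{i-1}+(1-\lambda_n^2)^{1/2}\xi_i$ with unit variance and a bounded trend, Markov's inequality gives (6) with $p=2$ and probability $1-O(1/A)$. Theorem 2 thus applies uniformly in $\lambda_n$.

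## 4. FURTHER MODELS

The argument does not require scalar responses or errors that are constant in $x$. Consider

$$Y_i=\mu(X_i)+e_i(X_i)\in\mathbb R^\ell,\qquad \sup_x|e_i(x)|\le u_i, \tag{9}$$

where the $e_i$ are fixed measurable functions. Read (3) on $\mathbb R^\ell$, with $q>\ell$ in (a). Replace (4) by $\tau(X_i,X_I,Y_I)$, where the fixed measurable rule $\tau$ predicts what the donor's response would have been at $X_i$. Define

$$D_i(x',x)=\tau\{x',x,\mu(x)+e_i(x)\}-\mu(x')-e_i(x'),$$

$$\bar r=\frac1n\sum_{i=1}^nV(u_i)\Big[E\big\{\min(1,|D_i(X',X)|^2)\,V(D_i(X',X))^2\big\}\Big]^{1/2}.$$

**Theorem 3.** In (9), let the covariates be i.i.d., and let $n^{-1}\sum_iV(u_i)^{2+\theta}\le A$ with $\theta\in(0,1]$. Let $Q$ be the law of $(X,\mu(X)+e_I(X)+W)$, where $X\sim P_X$, $W\sim\nu_\delta$ and $I$, uniform on $\{1,\dots,N\}$, are independent. For $n\ge1000$, the law $\mathbb P_n$ of the transformed sample satisfies

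$$d_{\rm TV}(\mathbb P_n,Q^{\otimes n})\le C\,\delta^{-3(\ell+2)/2}\big\{J^{-\theta/2}+J^{1/2}\,\bar r\big\}, \tag{10}$$

where $C$ depends only on $\ell$, $w$, $\theta$ and $A$.

The following examples assume the moment condition of Theorem 3 and a rule with $\bar r\to0$.

**Example 2** (Independent blocks without mixing)**.** Shuffling single observations discards correlation that differencing could exploit. To keep it, stack $\ell$ consecutive observations of (1), with $\ell$ fixed, and apply (4) coordinatewise. One series becomes $\lfloor n/\ell\rfloor$ asymptotically i.i.d. clusters, with no gaps between the blocks. Their error vectors follow the smoothed empirical law of the original blocks.

**Example 3** (Integrated errors)**.** A random walk violates (6). However, the non-overlapping differences $Y_{2j}-Y_{2j-1}$ form a regression on the i.i.d. covariates $(X_{2j},X_{2j-1})$, with regression function $\mu(x)-\mu(x')$. The moment condition is then needed only for the increments of the errors.

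**Example 4** (Heteroscedasticity)**.** For $Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i$ with $\sigma$ bounded, take $\tau(x',x,y)=\hat\mu(x')+\hat\sigma(x')\{y-\hat\mu(x)\}/\hat\sigma(x)$. When $W$ has a mean, the regression function under $Q$ is $\mu+\bar\varepsilon\sigma$, where $\bar\varepsilon=N^{-1}\sum_{i\le N}\varepsilon_i$. This identifies how long memory affects the shape of the fitted curve in this model.

## APPENDIX: ASSUMPTIONS AND PROOFS

The conditions used in Section 3 are as follows.

**A1** The $X_i$ are i.i.d. on an arbitrary measurable space, and $\mu$ and $\hat\mu$ are measurable. The errors and $\hat\mu$ are non-random. Random errors and pilots that are jointly independent of $X_1,\dots,X_n$ are covered by conditioning.

**A2** The pair $(w,V)$ is one of those in (3), $0<\delta\le1$ and $1\le J\le\sqrt n$.

**A3** The errors satisfy (6).

**A4** There are $k_n=o(\sqrt n)$, positive $r_n\to0$ and estimators $\hat\mu$ based on $k_n$ observations such that $P\{r(\hat\mu)>r_n\}\le r_n$ under $Q_{\mu,F}^{\otimes k_n}$. This holds for all $(\mu,P_X)\in\mathcal M_n$ and all $F$ with $\int V(z-c)^{2+\theta}\,\mathrm dF(z)\le A$ for some $c$.

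For example, A4 holds for an equicontinuous class on $[0,1]^d$ with arbitrary $P_X$. One can use a regressogram on a slowly refined partition, clipped to a sufficiently wide fixed interval around its value on the most populated cell.

### Symmetrized products

Let $\mathcal S$ be a measurable space. For finite signed measures $\alpha$ on $\mathcal S^j$ and $\beta$ on $\mathcal S^k$, write $\alpha\beta$ for the average of $\alpha\otimes\beta$ over all permutations of the $j+k$ coordinates. This product is bilinear, commutative and associative. It satisfies $\|\alpha\beta\|\le\|\alpha\|\,\|\beta\|$ for the total variation norm. A product of probability measures is the law of independent samples that have been pooled and shuffled. In particular, $P^n=P^{\otimes n}$ for a law $P$ on $\mathcal S$.

For a non-zero finite measure $\rho$ and a signed measure $a$ on $\mathcal S$, put $\|a\|_\rho^2=\int(\mathrm da/\mathrm d\rho)^2\mathrm d\rho$, which is infinite if the density does not exist. The notation $H\ge\rho$ means that $H-\rho$ is a non-negative measure.

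**Lemma 1.** Let $B$ be a product of probability measures, at least $K\ge1$ of whose factors are laws $H\ge\rho$ on $\mathcal S$. If $a_1,\dots,a_j$ are signed measures on $\mathcal S$ of total mass zero, then

$$\|a_1\cdots a_jB\|\le(j/K)^{j/2}\prod_{i=1}^j\|a_i\|_\rho .$$

*Proof.* Let $\lambda=\rho(\mathcal S)$ and $\bar\rho=\rho/\lambda$. Take $a$ of mass zero with $\|a\|_\rho<\infty$, and let $h=\mathrm da/\mathrm d\bar\rho$. Under $\bar\rho$, the function $h$ has mean zero and variance $\lambda\|a\|_\rho^2$. The measure $a\bar\rho^{\,l}$ has density $(l+1)^{-1}\sum_{i=1}^{l+1}h(x_i)$ with respect to $\bar\rho^{\,l+1}$. Hence

$$\|a\bar\rho^{\,l}\|\le\{\lambda/(l+1)\}^{1/2}\|a\|_\rho .$$

For laws $H_1,\dots,H_k\ge\rho$, write $H_i=\lambda\bar\rho+(H_i-\rho)$ and expand the product. If $L$ is binomial with parameters $(k,\lambda)$, then $E(L+1)^{-1}\le\{(k+1)\lambda\}^{-1}$. By Jensen's inequality,

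$$\|aH_1\cdots H_k\|\le E\|a\bar\rho^{\,L}\|\le(k+1)^{-1/2}\|a\|_\rho .$$

Give each $a_i$ its own $k=\lfloor K/j\rfloor$ such factors. The claim follows from submultiplicativity and $k+1\ge K/j$. □

The next lemma is the core of the reduction.

**Lemma 2.** Let $P_1,\dots,P_N$, $N\ge4$, be laws on $\mathcal S$, at least $N/2$ of which satisfy $P_i\ge\rho$. Put $\bar P=N^{-1}\sum_iP_i$ and suppose that each $\chi_i=\|P_i-\bar P\|_\rho$ is finite. For integers $J\ge1$ and $b\ge2$, and an absolute constant $C$,

$$\begin{aligned}
&\Big\|\bar P^2\Big(\frac1N\sum_iP_i^b\Big)^J\prod_iP_i-\bar P^{N+Jb+2}\Big\|\\
&\qquad\le C\,\frac{|Jb(b-1)-N|}{N}\cdot\frac1N\sum_i\chi_i^2+C\Big(1+\frac{Jb^2}N\Big)\frac1N\sum_i\chi_i^2\min\Big(1,\frac{b\chi_i}{\sqrt N}\Big).
\end{aligned}\tag{A.1}$$

*Proof.* Let $a_i=P_i-\bar P$, so that $\sum_ia_i=0$. For $0\le t\le1$, define the laws $H_i=\bar P+ta_i$ and

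$$\Pi=\prod_iH_i,\qquad \Pi_{-i}=\prod_{j\ne i}H_j,\qquad \Gamma=\frac1N\sum_iH_i^b,\qquad \Lambda=\frac1N\sum_ia_i^2 .$$

The measure $\Psi(t)=\bar P^2\Gamma^J\Pi$ is a polynomial in $t$. The left side of (A.1) is $\|\Psi(1)-\Psi(0)\|$, so it suffices to bound $\|\Psi'(t)\|$ uniformly.

Since $\bar P^2=H_i(\bar P-ta_i)+t^2a_i^2$ and $\sum_ia_i=0$,

$$\bar P^2\Pi'=\sum_ia_i\bar P^2\Pi_{-i}=-tN\Lambda\Pi+t^2\sum_ia_i^3\Pi_{-i}. \tag{A.2}$$

Using $\sum_ia_i=0$ again,

$$\Gamma'=\frac bN\sum_ia_i(H_i^{b-1}-\bar P^{b-1})=\frac{tb}N\sum_i\sum_{k=0}^{b-2}a_i^2H_i^k\bar P^{b-2-k}.$$

Writing $R_{ijk}=H_i^k\bar P^{b-k}-H_j^b$, we obtain

$$\bar P^2\Gamma'=tb(b-1)\Lambda\Gamma+\frac{tb}{N^2}\sum_{i,j}\sum_{k=0}^{b-2}a_i^2R_{ijk}. \tag{A.3}$$

The leading terms of (A.2) and (A.3) have opposite signs. Combining the two identities gives

$$\Psi'=t\{Jb(b-1)-N\}\Lambda\Gamma^J\Pi+t^2\Gamma^J\sum_ia_i^3\Pi_{-i}+\frac{tJb}{N^2}\,\Gamma^{J-1}\sum_{i,j}\sum_{k=0}^{b-2}a_i^2R_{ijk}\Pi . \tag{A.4}$$

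We have $\bar P\ge\rho/2$, so $H_i\ge\rho/2$ whenever $P_i\ge\rho$. Thus $\Pi$ and each $\Pi_{-i}$ have at least $N/4$ factors above $\rho/2$. Lemma 1, together with $\|a\|_{\rho/2}=\sqrt2\|a\|_\rho$ and $\|a_i\|\le2$, gives

$$\|a_i^2\Pi\|\le C\frac{\chi_i^2}N,\qquad \|a_i^3\Pi_{-i}\|\le C\frac{\chi_i^2}N\min\Big(1,\frac{\chi_i}{\sqrt N}\Big).$$

By telescoping, $R_{ijk}$ is a sum of $b$ terms. Each is a product of probability measures and one factor $t(a_i-a_j)$ or $-ta_j$. Also $\|R_{ijk}\|\le2$. Lemma 1 therefore gives

$$\|a_i^2R_{ijk}\Pi\|\le C\frac{\chi_i^2}N\min\Big\{1,\frac{b(\chi_i+\chi_j)}{\sqrt N}\Big\}.$$

Insert these three bounds in (A.4), noting that $\|\Gamma\|=1$. The inequality

$$x^2\min\{1,\lambda(x+y)\}\le2x^2\min(1,\lambda x)+y^2\min(1,\lambda y),\qquad x,y,\lambda\ge0,$$

then yields (A.1). □

We use $\nu_\delta$ also for the density of the added noise. The functions $w$ and $V$ are radial, and we use the same letters for their radial profiles.

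**Lemma 3.** Fix $M\ge0$. For $f$ on $\mathbb R^\ell$, put $\|f\|_*^2=\delta^{-2}\int f(z)^2/w(|z|+M)\,\mathrm dz$. There is $C$, depending only on $\ell$, $w$ and $M$, such that for all $y,D\in\mathbb R^\ell$,

$$\|\nu_\delta(\cdot-y)\|_*\le C\delta^{-(\ell+2)/2}V(y), \tag{A.5}$$

$$\|\nu_\delta(\cdot-y-D)-\nu_\delta(\cdot-y)\|_*\le C\delta^{-(\ell+4)/2}V(y)\min(1,|D|)V(D). \tag{A.6}$$

*Proof.* Put $v=|y|+|D|+M$. We first show that

$$\int\frac{w(z)^2+|\nabla w(z)|^2}{w(|z|+v)}\,\mathrm dz\le CV(y)^2V(D)^2. \tag{A.7}$$

In case (a), $|\nabla w|\le Cw$ and $w(z)/w(|z|+v)\le C(1+v)^q$. Since $1+v\le(1+|y|)(1+|D|)(1+M)$, (A.7) follows. In case (b), the integrand is at most

$$C(1+|z|^2)\exp\big[\{v^2-(|z|-v)^2/2\}/\kappa^2\big].$$

The integral is thus at most $C(1+v)^{\ell+1}\exp(v^2/\kappa^2)$. Now $v^2\le3(|y|^2+|D|^2+M^2)$ gives (A.7).

The density $\nu_\delta$ is a convex combination of $w_\sigma=\sigma^{-\ell}w(\cdot/\sigma)$ for $\sigma\in\{\delta,1\}$. Change variables and use the monotonicity of the profile of $w$. By (A.7), for $0\le t\le1$,

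$$\|w_\sigma(\cdot-y-tD)\|_*\le C\delta^{-1}\sigma^{-\ell/2}V(y)V(D),$$

$$\big\|\,|\nabla w_\sigma|(\cdot-y-tD)\big\|_*\le C\delta^{-1}\sigma^{-\ell/2-1}V(y)V(D).$$

The first bound gives (A.5) on taking $D=0$, and gives (A.6) for $|D|>1$ by the triangle inequality. For $|D|\le1$, integrate the gradient along the segment and use the second bound. □

### Proof of Theorems 2 and 3

We prove Theorem 3 first. The bijection $(x,y)\mapsto(x,y-\mu(x))$ preserves total variation, so we work with covariate–error pairs. For $n\ge1000$ and $J\le\sqrt n$, the definitions give

$$m\le\min(n/4,\,3\sqrt{nJ}),\quad J+2\le n/8,\quad 2\le b\le2\sqrt{n/J},\quad |Jb(b-1)-N|\le4\sqrt{nJ}. \tag{A.8}$$

Choose $M$ with $V(M)^2\ge4A$, and put

$$P_i(\mathrm dx,\mathrm dz)=P_X(\mathrm dx)\,\nu_\delta\{z-e_i(x)\}\,\mathrm dz,\qquad \rho(\mathrm dx,\mathrm dz)=\delta^2P_X(\mathrm dx)\,w(|z|+M)\,\mathrm dz .$$

We have $N^{-1}\sum_{i\le N}V(u_i)^{2+\theta}\le2A$. By Markov's inequality, at least $N/2$ of the indices $i\le N$ have $u_i\le M$. For these indices $P_i\ge\rho$.

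*Step 1: exact copies.* Let $\mathbb P_n^0$ be the law of the output when each rewritten observation $i$, with donor $I$, receives the exact error $e_I(X_i)$ before noise is added. The first $N$ observations have laws $P_1,\dots,P_N$. Each group of size $b$ has law $N^{-1}\sum_iP_i^b$, and each group of size one has law $\bar P$. All these components are independent. Thus $\mathbb P_n^0$ is the first measure in (A.1). The second measure there, $\bar P^n$, is $Q^{\otimes n}$ in the present coordinates.

By (A.5), $\|P_i\|_\rho\le C\delta^{-(\ell+2)/2}V(u_i)$. The triangle and Jensen inequalities give

$$\frac1N\sum_i(\chi_i^2+\chi_i^{2+\theta})\le C\delta^{-3(\ell+2)/2}.$$

Apply Lemma 2, using (A.8), $\min(1,x)\le x^\theta$ and $\sqrt{J/n}\le J^{-1/2}$. This yields

$$\|\mathbb P_n^0-\bar P^n\|\le C\delta^{-3(\ell+2)/2}J^{-\theta/2}. \tag{A.9}$$

*Step 2: estimated copies.* Condition on the $J+2$ donor indices and on the donors' covariates. Before shuffling, the $n$ observations are now independent in both the exact and the actual construction. The two constructions differ only in the $m$ rewritten observations. One with donor $I$ has law $P_I$ in the exact construction, and in the actual construction it has law

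$$\tilde P_I(\mathrm dx',\mathrm dz)=P_X(\mathrm dx')\,\nu_\delta\{z-e_I(x')-D_I(x',X_I)\}\,\mathrm dz .$$

By (A.6),

$$\|\tilde P_I-P_I\|_\rho^2\le C\delta^{-(\ell+4)}V(u_I)^2\int\min\{1,|D_I(x',X_I)|^2\}\,V\{D_I(x',X_I)\}^2\,P_X(\mathrm dx').$$

Unconditionally, $I$ is uniform on $\{1,\dots,N\}$ and $X_I\sim P_X$ given $I$. Jensen's inequality therefore gives $E\|\tilde P_I-P_I\|_\rho\le C\delta^{-(\ell+4)/2}\bar r$.

The observations $i\le N$ that are not donors still have conditional laws $P_i$. They supply at least $N/2-J-2\ge n/4$ factors above $\rho$. Replace the $m$ differing factors one at a time, apply Lemma 1 with $j=1$ at each replacement, and average over the conditioning. We obtain

$$\|\mathbb P_n-\mathbb P_n^0\|\le C\frac m{\sqrt n}\,\delta^{-(\ell+4)/2}\bar r\le C\delta^{-(\ell+4)/2}J^{1/2}\bar r .$$

Together with (A.9), this proves (10).

For Theorem 2, take $\ell=1$, replace $\mu$ by $\mu+c$, and set $e_i(x)=e_i-c$ and $u_i=|e_i-c|$. Let $\tau(x',x,y)=y+\hat\mu(x')-\hat\mu(x)$. Then $D_i(X',X)$ is the variable $D$ in (5), and $\bar r\le A^{1/(2+\theta)}r(\hat\mu)$. Thus (7) follows from (10). □

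### Proof of Corollaries 1 and 2

Draw $k_n$ indices at random without replacement. This draw can be coupled with a draw with replacement so that the two agree except with probability at most $k_n^2/n$. The selected pairs are therefore within $k_n^2/n$ of $Q_{\mu,F_n}^{\otimes k_n}$. Compute $\hat\mu$ from them. By A4 and (6), $r(\hat\mu)\le r_n$ except with probability at most $r_n+k_n^2/n$.

Given the selected indices and pairs, the remaining $n'$ covariates are i.i.d. For large $n$, the remaining errors satisfy (6) with $2A$ in place of $A$. Apply Theorem 2 to these observations with

$$J=\lfloor\min(1/r_n,\sqrt{n'})\rfloor,\qquad \delta_n=J^{-\theta/10}.$$

On the event $r(\hat\mu)\le r_n$, the bound (7) is $O(J^{-\theta/20})$. The target error law uses all but $k_n+O(n^{3/4})$ of the errors. Averaging over the conditioning proves Corollary 1.

For Corollary 2, the ergodic theorem shows that (6) holds with $c=0$ on an event whose probability tends to one. For bounded Lipschitz $f$, approximate $g$ uniformly by a step function and apply the ergodic theorem on each step. This gives $\int f\,\mathrm dF_n\to\int f\,\mathrm dG_\infty$ in probability. Removing $o(n)$ errors and convolving with $\nu_{\delta_n}$ do not change the weak limit.

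On the same event, the laws in $\mathcal G_n$ have uniformly bounded moments of any fixed order in $(s,q-1)$. Let $d_s$ be the Prokhorov distance plus the absolute difference of $s$th absolute moments. It follows that $\sup_{G\in\mathcal G_n}d_s(G,G_\infty)\to0$ in probability.

By a diagonal argument, the hypothesis on $T_n$ implies, for every bounded continuous $f$,

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{d_s(G,G_\infty)\le\eta}\Big|\int f(T_n)\,\mathrm dQ_{\mu,G}^{\otimes n}-Ef(T)\Big|=0 .$$

Apply Corollary 1 conditionally on the errors and take expectations. □

### Proof of Theorem 1

In each part, the error of an output pair $(x,y)$ means $y-\mu(x)$.

(i) The number of positive values among the $e_i+W_i$ has mean $t_n=n/2+o(n)$ and variance at most $nP(|W_1|\ge1)=o(n)$. Let $T$ be the number of positive output errors. For each $\eta>0$, the event $|T-t_n|\le(K+\eta)\sqrt n$ has probability tending to one.

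Under an i.i.d. law, $T$ is binomial with some success probability $\pi_n$. Along a subsequence on which $\pi_n$ has a limit other than $1/2$, the probability of the event tends to zero. If $\pi_n\to1/2$, the central limit theorem bounds it by $P\{|Z|\le2(K+\eta)\}+o(1)$. This bound therefore holds uniformly over i.i.d. laws, and hence over their mixtures. Let $\eta\downarrow0$.

(ii) Let $T$ be the number of distinct points of $\{1/n,\dots,n/n\}$ that occur among the output errors, so that $T\ge0.7n$. Under any i.i.d. law, concavity gives

$$ET\le n\{1-(1-1/n)^n\}=\{1-\exp(-1)+o(1)\}n,$$

and the Efron–Stein inequality gives $\operatorname{var}(T)\le n$. Since $1-\exp(-1)<0.7$, we have $P(T\ge0.7n)\to0$ uniformly over $\mathcal I_n$.

(iii) Suppose that such rules exist. Let $S$ be the selected set of indices, and let $W_i$ be the new response minus the old one. Put $h(z)=\min\{1,\operatorname{dist}(z,\{-1,1\})\}$ and

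$$T=\sum_{i\in S}\sin\{\pi(e_i+W_i)/2\}=\sum_{i=1}^ne_ic_i,\qquad c_i=\cos(\pi W_i/2)\,1_{\{i\in S\}}.$$

Uniformly over the admissible laws $G$, we have $\int h\,\mathrm dG\to0$, and the variance of $\sin(\pi\xi/2)$ under $\xi\sim G$ tends to one. Apply the Berry–Esseen theorem, and recall that $|Z+a|$ is stochastically at least $|Z|$ for every $a$. For each fixed $L>0$, uniformly in $\mu$ and $e$,

$$E\,\frac1{n'}\sum_{i\in S}h(e_i+W_i)\to0,\qquad E\min(T^2/n',L)\ge E\min(Z^2,L)-o(1). \tag{A.10}$$

Now draw $e$ uniformly from the sign vectors with zero sum. Independently, let $\mu$ take i.i.d. $N(0,k)$ values on $k$ equal subintervals of $[0,1]$. Fix $n$ and let $k\to\infty$. With probability tending to one the covariates fall in distinct subintervals. Given such covariates and $e$, the response vector has law $N(e,kI_n)$, whose total variation distance from $N(0,kI_n)$ tends to zero.

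For $k$ large enough, the joint law of $e$ and the data is therefore within $1/n$ of a law under which $e$ is still uniform and is independent of the data. Both random variables in (A.10) are bounded functions of $(S,W,e)$. Hence (A.10) also holds when $e$ is uniform and independent of $(S,W)$, which we now assume.

For every real $x$,

$$h(x+1)+h(x-1)\ge\min(1,|x|)\ge\tfrac12\{1-\cos(\pi x/2)\}.$$

The first part of (A.10) thus gives $E\sum_ic_i=n'\{1-o(1)\}$. Since $Ee_ie_j=-1/(n-1)$ for $i\ne j$,

$$ET^2=\frac{nE\sum_ic_i^2-E(\sum_ic_i)^2}{n-1}\le\frac{nn'-(E\sum_ic_i)^2}{n-1}\le n'\{1-\alpha+o(1)\}.$$

This contradicts the second part of (A.10) once $L$ is so large that $E\min(Z^2,L)>1-\alpha$. □
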